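# Limits of Inference for Heterogeneous Effects with Network Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how narrow a uniform confidence band for a conditional effect function can be under network dependence. Outcomes are bounded, the covariate is scalar with a density bounded above and below, and the function has Hölder smoothness $s$. Functional dependence in $L_q$, for a fixed $q>4$, decays exponentially in graph distance. If neighborhoods grow like $r^d$, the minimax width is of exact order $\{(\log n)^{d+1}/n\}^{s/(2s+1)}$. If they grow exponentially and dependence is summable, means remain estimable at the root-$n$ rate, but bands must be polynomially wider than under independence. The covariate then has an effective dimension between two explicit values $D_+\ge D_->1$, which coincide under slow decay. De Bruijn networks attain $D_+$ and, for $s\ge2$, regular networks of large girth attain $D_-$. Decay and growth rates therefore do not, in general, determine the optimal width. We also give conditions under which network HAC bands have vanishing worst-case coverage, and under which no valid band adapts to independence.

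## 1 Introduction

Studies of social interactions often ask for whom a spillover is present. The answer is a function of a covariate, such as a measure of homophily, and it is reported with a uniform confidence band. Connected individuals tend to have similar covariates as well as similar outcomes. The observations that are informative about a given covariate value may thus come from only a few parts of the network.

Sasaki and Zheng (2026) develop high-dimensional Gaussian approximation and HAC inference under exponentially decaying functional dependence and polynomial neighborhood growth. They use this theory to build a kernel-based band for a conditional spillover function. Their theorems impose the decay condition on the summands, which in the application are kernel scores. A model of interactions, however, restricts the dependence of outcomes and covariates. This leaves open what precision is attainable when decay is imposed on these primitives, and whether polynomial growth can be relaxed without loss.

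This paper answers both questions for bounded outcomes, a scalar covariate with a density bounded above and below, and decay in $L_q$ for a fixed $q>4$. The benchmark is the width $(\log n/n)^{s/(2s+1)}$ for independent data and smoothness $s$ (Stone, 1982).

Our main contribution is a set of matching lower and upper bounds. Under growth of order $r^d$, the effective sample size is $n/(\log n)^d$. Under exponential growth with summable dependence, the width lies between $n^{-s/(2s+D_-)}$ and $n^{-s/(2s+D_+)}$, up to factors $n^{o(1)}$. De Bruijn networks attain the second rate and, for $s\ge2$, regular networks of large girth attain the first. The upper bounds need no cluster partition. They rest on a moment inequality that charges each shock only for the *nonzero* summands that depend on it.

Our second contribution concerns data-driven bands. Under polynomial growth, the kernel HAC band has vanishing worst-case coverage if its HAC bandwidth is too short. On de Bruijn networks with sufficiently slow decay, every uniformly valid band is polynomially wider than the benchmark even when the data are independent.

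Our results are related to work on network inference. Kojevnikov, Marmer and Song (2021) and Leung (2022) give limit theory for averages, and Jin et al. (2026) construct uniform bands for quantile effects. Kandiros, Harshaw and Sävje (2026) develop a design-based minimax theory for network experiments. We are not aware of earlier minimax rates for a smooth function under network functional dependence.

In time series, kernel estimators attain independent-data rates under mixing and bounds on joint densities (Bosq, 1998; Hansen, 2008). Such bounds exclude the clustering of covariates used in two of our three constructions. Slower rates under long-range dependence or slow mixing appear in Hall and Hart (1990), Johannes and Subba Rao (2007), and Deb and Mukherjee (2024). Here dependence is summable, and the rate depends on how neighborhoods overlap.

Our moment inequality builds on bounds for families in which each independent input enters at most $k$ summands (Finner, 1992; Gavinsky et al., 2015). Induction on realized rather than maximal degrees is due to Kim and Vu (2000) and Janson and Ruciński (2004). The inequality in Warnke (2016, Theorem 3) counts the active summands in a whole dependency neighborhood, which on a network has twice the localization radius. We count those attached to one shock. Under exponential growth, this avoids squaring the volume.

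**Organization:** Section 2 describes the model. Section 3 gives the minimax widths, and Section 4 treats data-driven bands. Section 5 concludes. All proofs are in the appendix.

**Notation:** Write $|x|$ for the maximum norm of a vector, $\|X\|_q=(\mathbb E|X|^q)^{1/q}$, and $|f|_\infty=\sup_{w\in[0,1]}|f(w)|$. Constants $c,C$ may change between appearances and do not depend on $n$ or on the law of the data. Radii are integers. All statements concern sufficiently large $n$ along a given sequence of networks.

## 2 Network Dependence Framework

### 2.1 Network Topology

We observe an undirected network on $V_n=\{1,\dots,n\}$ with graph distance $d_n$. Let $\mathcal N_n(i,r)=\{u:d_n(i,u)\le r\}$ and $N_n(i,r)=|\mathcal N_n(i,r)|$. Fix $0<c_V\le1\le C_V$. We consider two regimes.

**Assumption 2.1 (Polynomial Growth).** For some $d\ge1$ and all $i$, $N_n(i,r)\le C_V(1+r)^d$ for all $r$, and $N_n(i,r)\ge c_V(1+r)^d$ for $r\le\log n$.

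**Assumption 2.2 (Exponential Growth).** For some $\lambda>1$, some $\kappa\in(0,1]$, and all $i$:

(i) $N_n(i,r)\le C_V\lambda^r$ for all $r$;

(ii) $N_n(i,r)\ge c_V\lambda^r$ whenever $\lambda^r\le n^\kappa$.

**Example 1 (Ring and Lattice).** The ring satisfies Assumption 2.1 with $d=1$. The square lattice on a torus satisfies it with $d=2$.

**Example 2 (De Bruijn Network).** Let $\lambda\ge2$ be an integer. The nodes are the $n=\lambda^k$ words of length $k$ over $\lambda$ letters. Link $x_1\cdots x_k$ to $x_2\cdots x_ky$ for every letter $y$, and discard loops. Shifting $r\le k$ times reaches $\lambda^r$ words. Hence Assumption 2.2(ii) holds with $\kappa=1$, and the diameter is at most $k$.

For part (i), view a walk as the movement of a window along a tape. Suppose it travels a net distance $a$ to one extreme position, $b$ to the other, and $c$ to its endpoint. Then $a+b+c\le r$, and at most $b$ letters of the final word are new. Counting both orders of the extremes gives $N_n(i,r)\le2\sum_{a+b+c\le r}\lambda^b\le C\lambda^r$.

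**Example 3 (Large-Girth Network).** Let $\lambda\ge2$ be an integer. Suppose that every node has degree $\lambda+1$ and that the shortest cycle has length at least $(1-o(1))\log_\lambda n$. Such sequences exist: for every $g$, there is a $(\lambda+1)$-regular graph with girth at least $g$ and at most $C\lambda^g$ nodes (Erdős and Sachs, 1963). Assumption 2.2 holds for every $\kappa<1/2$.

### 2.2 Functional Dependence

Following Wu (2005) and Sasaki and Zheng (2026), let
$$X_i=(W_i,Y_i)=H_{n,i}(\varepsilon)\in[0,1]\times[-1,1],$$
where $\varepsilon=(\varepsilon_u)_{u\in V_n}$ has independent entries. Let $X_i^{*(u)}$ be the value obtained when $\varepsilon_u$ is redrawn independently. Fix $q>4$, $\rho\in(0,1)$, $C_q\ge2$, $s>0$ and $C_H>0$.

**Assumption 2.3 (Exponential Decay).** $\|X_i-X_i^{*(u)}\|_q\le C_q\rho^{d_n(i,u)}$ for all $i,u$.

**Assumption 2.4 (Design and Smoothness).** Each $W_i$ has a density with values in $[1/4,4]$, and $\mathbb E[Y_i\mid W_i]=\tau(W_i)$. With $s_0=\lceil s\rceil-1$, the function $\tau$ has $s_0$ derivatives and
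$$|\tau^{(s_0)}(w)-\tau^{(s_0)}(w')|\le C_H|w-w'|^{s-s_0}.$$

Let $\mathcal P_n$ be the set of laws of $(X_i)_{i\in V_n}$ that admit such a representation. Fix $\alpha\in(0,1/4]$. The minimax half-width is
$$\mathcal R_n=\inf\Big\{x>0:\ \inf_{P\in\mathcal P_n}P(|\hat\tau-\tau|_\infty\le x)\ge1-\alpha\ \text{ for some estimator }\hat\tau\Big\}.$$
The estimator may use the network and all constants of the model.

**Remark 2.1.** In a network experiment, $Y_i$ is a rescaled inverse-propensity score and $\tau$ is the conditional exposure effect. Our lower bounds also apply when exposures are observed. To see this, take potential outcomes $Y_i(t)=Y_i$ and $Y_i(t')=0$, and randomize treatments independently of $\varepsilon$. The experimental data are then a randomized function of $(X_i)$.

## 3 Minimax Widths

### 3.1 Polynomial Growth

**Theorem 3.1 (Polynomial Growth).** *Under Assumption 2.1,*
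$$\mathcal R_n\asymp\left\{\frac{(\log n)^{d+1}}{n}\right\}^{s/(2s+1)}.$$

**Example 1 (Ring and Lattice), Revisited.** Relative to independent sampling, the effective sample size falls by a factor $\log n$ on the ring and $(\log n)^2$ on the lattice. This holds however small $\rho$ is.

### 3.2 Exponential Growth

Write $\rho=\lambda^{-\beta}$ and suppose that $\beta>1$. Assumption 2.2(i) then gives $\sum_u\rho^{d_n(i,u)}\le C$, so the sample mean has variance $O(1/n)$ by the Efron–Stein inequality. Put $\gamma=\beta-1/2$ and define
$$D_-=\max\left\{1+\frac1{q\beta-1},\ \frac{q+1}{q\gamma}\right\},\qquad D_+=\max\left\{1+\frac1{q\gamma},\ \frac{q+1}{q\gamma}\right\}.$$
Then $1<D_-\le D_+$, with equality if and only if $\beta\le3/2$.

**Theorem 3.2 (Exponential Growth).** *Let $\beta>1$.*

*(i) Under Assumption 2.2(i), $\mathcal R_n\le n^{-s/(2s+D_+)+o(1)}$.*

*(ii) Under Assumption 2.2(ii) with $\kappa\ge D_-/(2s+D_-)$, $\mathcal R_n\ge cn^{-s/(2s+D_-)}$. If $\beta\le3/2$, this bound holds even over the laws under which $(W_i)$ is an i.i.d. uniform sequence and $(Y_i)$ is an i.i.d. sequence of fair signs.*

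For $\beta\le3/2$, the theorem determines the exponent on every network satisfying both growth conditions. For instance, $q=5$ and $\beta=1.1$ give $D_\pm=2$. A scalar covariate then costs as much as a bivariate one does under independence. For $\beta>3/2$, neither exponent can be improved in general.

**Theorem 3.3 (Both Exponents Are Attained).** *Let $\beta>1$.*

*(i) On the de Bruijn networks of Example 2, $\mathcal R_n=n^{-s/(2s+D_+)+o(1)}$.*

*(ii) On the large-girth networks of Example 3, if $s\ge2$, then $\mathcal R_n=n^{-s/(2s+D_-)+o(1)}$.*

**Examples 2 and 3, Revisited.** These networks have the same growth rate $\lambda$, yet their optimal widths differ by a power of $n$ when $\beta>3/2$ and $s\ge2$. In a de Bruijn network, a group of $\lambda^r$ nodes lies within distance $r$ of the same $\lambda^r$ shocks. Those shocks can jointly move all the group's covariates into one kernel window, although each has little influence. The proof of part (ii) shows that large-girth networks do not permit coordination on this scale.

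All upper bounds are attained by a local polynomial estimator whose bandwidth depends on the model's exponents.

## 4 Inference

### 4.1 Network HAC Bands

Consider the band in Sasaki and Zheng (2026, Section 7) at deterministic points $w_1,\dots,w_p\in[0,1]$. With $K$ the Gaussian kernel, let $K_{il}=K((W_i-w_l)/h)$ and
$$\hat\tau_l=\frac{\sum_iK_{il}Y_i}{\sum_iK_{il}},\qquad\hat\psi_{il}=\frac{nK_{il}(Y_i-\hat\tau_l)}{\sum_{i'}K_{i'l}},\qquad\tilde\sigma_l^2=\Big|\frac1n\sum_{i,i'}\omega_{ii'}\hat\psi_{il}\hat\psi_{i'l}\Big|.$$
Here $|\omega_{ii'}|\le1$, and $\omega_{ii'}=0$ if $d_n(i,i')>b_n$. The band is $\hat\tau_l\pm\hat c\,\tilde\sigma_l/\sqrt n$. We allow any critical value $\hat c\le\sqrt{2\log(2p/\alpha)}$. This includes the $(1-\alpha)$-quantile of the maximum modulus of $p$ standard normal variables with any correlation matrix.

**Theorem 4.1 (Short HAC Bandwidths).** *Suppose that Assumption 2.1 holds, $h=n^{-a}$ for some $a\in(0,1)$, and*
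$$(1+b_n)^d\log(2p)=o\big((\log n)^d\big).$$
*Then the infimum over $\mathcal P_n$ of the simultaneous coverage probability tends to zero.*

Even at one evaluation point, uniform validity thus requires a HAC bandwidth of order at least $\log n$. This does not contradict the theorems of Sasaki and Zheng (2026). It shows that decay of the primitives cannot replace their conditions on the normalized scores.

### 4.2 Adaptation to Independence

A variance estimator might be expected to restore the usual width when the data are in fact independent. Let $P_{\rm ind}$ be the law under which the $W_i$ are uniform, the $Y_i$ are fair signs, and all are independent.

**Theorem 4.2 (Limits of Adaptation).** *On the de Bruijn networks with $\beta>1$, suppose that a band covers $\tau$ on $[0,1]$ with probability at least $1-\alpha$ under every $P\in\mathcal P_n$. Under $P_{\rm ind}$, with probability at least $1-3\alpha$, its maximal width is at least*
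$$c\,n^{-s\gamma/(s+1+1/q)}.$$
*This exceeds the independent-data rate by a power of $n$ when $\beta<1+\frac{q+2}{2q(2s+1)}$.*

## 5 Summary and Discussions

Network dependence that leaves the root-$n$ rate for means intact can change the optimal rate for conditional effects. In our model, the loss is logarithmic under polynomial growth and polynomial under exponential growth. When $\beta>3/2$, its size can also depend on the overlap of neighborhoods.

The exponential-growth rates are determined only up to factors $n^{o(1)}$, and the large-girth result requires $s\ge2$. The upper bounds use known model constants and do not give asymptotically exact coverage. We do not treat the stronger sub-Weibull decay condition.

# Appendix

## A Proofs for the Main Theorems in Section 3

The lower bounds come from three constructions in which a bump in $\tau$ is hidden by a few shared random variables. For the upper bounds, we localize the observations at several radii and count the nonzero summands attached to each shock. The auxiliary lemmas are proved in Appendix B.

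### A.1 Auxiliary Lemmas

The first two lemmas are standard reductions (see Tsybakov, 2009).

**Lemma A.1 (Testing).** *Let $P_0,\dots,P_M\in\mathcal P_n$, $M\ge1$, have regression functions at pairwise sup-distance at least $a$. If $\mathrm{KL}(P_k,P_0)<\frac12\log(2M)$ for all $k\ge1$, then $\mathcal R_n\ge a/2$.*

Call $(f_w)_{w\in[0,1]}$ an *$h$-window family* if $|f_w|\le1$, if $f_w(x)=0$ whenever the first coordinate of $x$ is farther than $h$ from $w$, and if
$$|f_w(x)-f_{w'}(x')|\le(|w-w'|+|x-x'|)/h.$$
Put $\Delta(f)=\sup_w|\sum_i\{f_w(X_i)-\mathbb Ef_w(X_i)\}|$. For $h\ge1/n$, restricting $w$ to a grid of mesh $n^{-2}$ changes $\Delta(f)$ by at most 2.

**Lemma A.2 (Local Polynomials).** *For $h\le1/2$, there are an estimator $\hat\tau$ and a bounded number of $h$-window families with the following property. If $\Delta(f)\le nh\delta$ for each of them and $\delta\le c$, then $|\hat\tau-\tau|_\infty\le C(h^s+\delta)$.*

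Give each node $i$ a private independent copy $\varepsilon^{(i)}$ of the whole shock field, and put $\xi_i=(\varepsilon_i,\varepsilon^{(i)})$. For $B\ni i$, let $X_i^B$ be $H_{n,i}$ evaluated at $\varepsilon$ on $B$ and at $\varepsilon^{(i)}$ off $B$. It has the law of $X_i$ and is a function of $(\xi_u)_{u\in B}$.

**Lemma A.3 (Coupling).** *If $i\in B\subset B'$, then*
$$\|X_i^{B'}-X_i^B\|_q\le C\Big(\sum_{u\in B'\setminus B}\rho^{2d_n(i,u)}\Big)^{1/2}.$$

In the next two lemmas, $\xi_1,\dots,\xi_n$ are any independent random elements, $n\ge3$, $A\subset V_n$, and $\ell\ge2$.

**Lemma A.4 (Load Inequality).** *For $i\in A$, let $g_i\in[0,1]$ be a function of $(\xi_u)_{u\in B_i}$. Put $S=\sum_ig_i$, and call $S_u=\sum_{i:u\in B_i}g_i$ the load of $u$. Then*
$$\|S-\mathbb ES\|_\ell\le2m+\sqrt{m\,\mathbb ES},\qquad m=C_\ell(\log n)\big(1+\|\max_uS_u\|_\ell\big).$$

**Lemma A.5 (Nested Counts).** *For $i\in A$, let $I_{i,0}\ge\dots\ge I_{i,J}$ be indicators, where $I_{i,j}$ is a function of $(\xi_u)_{u\in B_{i,j}}$ and $\mathbb EI_{i,j}\le\mu_j$. Suppose that, for $j\ge1$, each $u$ belongs to at most $k_j$ of the sets $B_{i,j}$. Suppose also that $\|\sum_{i:u\in B_{i,0}}I_{i,0}\|_\ell\le M_0$ for all $u$, where $M_0\ge1$. Then*
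$$\Big\|\sum_{i\in A}I_{i,J}\Big\|_\ell\le(C_\ell n^{1/\ell}\log n)^{J+1}\Big(|A|\mu_J+\sum_{j=1}^Jk_j\mu_{j-1}+M_0\Big).$$

### A.2 Least Favorable Designs

Fix a smooth function $\phi$ supported in $[1/2,1]$, with $\max|\phi|=1$ and $\int\phi=0$. Any translate of $\phi(\cdot/h)$, multiplied by a number of modulus at most $c_0h^s$, satisfies the Hölder condition if $c_0$ is small. We use the identity $\mathbb E\sin(\theta+Z)=e^{-1/2}\sin\theta$ for $Z\sim N(0,1)$.

The components of each shock below are independent. Since $C_q\ge2$, Assumption 2.3 needs checking only for $u\ne i$. In the first two designs, choose a radius $r$ and sets $B_i\subset\mathcal N_n(i,r)$ of a common size $N$.

**Design I (Broadcast).** Let $h\le\pi\le1/2$ and $M=\lfloor\pi/h\rfloor$. Put $\phi_k(w)=\phi(w/h-k+1)$ for $1\le k\le M$. The shock at $u$ consists of
$$F_u\sim\mathrm{Bernoulli}(p_0),\quad U_u\sim U[0,\pi],\quad U_u'\sim U(\pi,1],\quad Z_u\sim N(0,1),$$
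where $(1-p_0)^N=1-\pi$. Thus $p_0\le2\pi/N$.

Node $i$ follows the smallest $u\in B_i$ with $F_u=1$, and then
$$X_i=\Big(U_u,\ \sum_k\phi_k(U_u)\sin(\theta_k+Z_u)\Big).$$
If there is no such $u$, set $X_i=(U_i',0)$. Each $W_i$ is uniform, and $\tau=e^{-1/2}\sum_k\phi_k\sin\theta_k$.

Redrawing a shock in $B_i\setminus\{i\}$ changes $X_i$ with probability at most $2p_0$. Assumption 2.3 therefore holds if
$$4\pi/N\le\rho^{qr}.\tag{A.1}$$

Let $P_0$ have all $\theta_k=0$, and let $P_k$ have the single nonzero entry $\theta_k=\theta$. Passing from $P_0$ to $P_k$ amounts to adding $\theta$ to $Z_u$ whenever $F_u=1$ and $U_u\in[(k-1)h,kh]$. By data processing,
$$\mathrm{KL}(P_k,P_0)\le np_0\frac h\pi\frac{\theta^2}2\le\frac{nh\theta^2}N.\tag{A.2}$$

**Design II (Sorting).** The shock at $u$ consists of a fair sign $\sigma_u$, $U_u\sim U[0,1]$ and $Z_u\sim N(0,1)$. For $|z|\le1/2$, let $F_z$ be the distribution function of the density $1+z\phi(w/h)$ on $[0,1]$. Set
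$$G_i=N^{-1/2}\sum_{u\in B_i}Z_u,\qquad\zeta_i=\tfrac12\sin(\theta+G_i),\qquad X_i=\big(F^{-1}_{\sigma_i\zeta_i}(U_i),\ \sigma_i\big).$$
Given $(Z_u)$, the pairs $X_i$ are independent with densities $\frac12\{1+y\zeta_i\phi(w/h)\}$, $y=\pm1$. Hence the $W_i$ are i.i.d. uniform, the $Y_i$ are i.i.d. signs, and $\tau=(\mathbb E\zeta_i)\phi(\cdot/h)$.

The functions $F_z$ equal the identity on $[h,1]$, have slope at least $1/2$, and satisfy $|F_z-F_{z'}|\le h|z-z'|$. Thus
$$|F_z^{-1}(x)-F_{z'}^{-1}(x)|\le2h|z-z'|\,1\{x\le h\}.$$
Passing from parameter $0$ to $\theta$ amounts to adding $\theta/\sqrt N$ to every $Z_u$. Consequently, for $u\in B_i\setminus\{i\}$,
$$\|X_i-X_i^{*(u)}\|_q\le Ch^{1+1/q}N^{-1/2},\qquad\mathrm{KL}(P_\theta,P_0)\le\frac{n\theta^2}{2N}.\tag{A.3}$$

**Design III (Contraction).** Take the de Bruijn network, $r\le k$, $N=\lambda^r$, and $1/n\le h\le1/8$. For a word $x$ of length $k-r$, let $A_x$ be the nodes beginning with $x$ and $B_x$ those ending with $x$. Each family partitions $V_n$ into sets of size $N$. Every node of $A_x$ is within distance $r$ of every node of $B_x$.

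The shock at $u$ consists of standard normals $Z_u,Z_u'$ and a variable $U_u$ uniform on $[0,1]\setminus[h/2,h]$. Let $G_x=N^{-1/2}\sum_{u\in B_x}Z_u$, and define $G_x'$ from $(Z_u')$ in the same way. With $\Phi$ the normal distribution function, put
$$\chi_x=1\wedge(2-\Phi(G_x')/h)_+.$$
Then $\mathbb P(\chi_x=1)=h$ and $\mathbb P(\chi_x>0)=2h$. For $i\in A_x$, set
$$W_i=U_ih^{\chi_x},\qquad Y_i=\phi(W_i/h)\sin(\theta+G_x).$$

The density of $W_i$ is at most $\frac43\mathbb Eh^{-\chi_x}\le4$. On $[h/2,h]$, the event $\chi_x=1$ contributes at least 1 to it. Elsewhere, the event $\chi_x=0$ contributes at least $1-2h$. Since $G_x$ is independent of $W_i$, we have $\tau=e^{-1/2}\phi(\cdot/h)\sin\theta$.

As a function of $G_x'$, $\chi_x$ has Lipschitz constant $C\sqrt{\log n}$, by the Mills ratio bound. As a function of $\chi_x$, $X_i$ has Lipschitz constant $C\log n$, since $z\phi'(z)$ is bounded. Redrawing a shock in $B_x\setminus\{i\}$ leaves $X_i$ unchanged unless $\chi_x>0$ before or after the redraw. This event $E$ has probability at most $4h$. Truncation at $C\sqrt{\log n}$ gives $\|Z1_E\|_q\le Ch^{1/q}\sqrt{\log n}$ for any standard normal $Z$.

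Finally, $\theta$ enters the data only by shifting those $G_x$ for which $\chi_x>0$. We obtain
$$\|X_i-X_i^{*(u)}\|_q\le C(\log n)^2h^{1/q}N^{-1/2},\qquad\mathrm{KL}(P_\theta,P_0)\le\frac{nh\theta^2}N.\tag{A.4}$$

### A.3 A Maximal Inequality under Exponential Growth

**Proposition A.6.** *Let $\beta>1$, and consider either of two cases:*

*(G) Assumption 2.2(i) holds, and $D=D_+$.*

*(T) The network is as in Example 3, $s\ge2$, $\beta>3/2$, and $D=D_-$.*

*Put $h=n^{-1/(2s+D)}$ and $Q=h^{1-D}$. Uniformly over $\mathcal P_n$ and over $h$-window families,*
$$\mathbb E\Delta(f)\le n^{o(1)}\sqrt{nhQ}.$$

*Proof.* Note that $1\le Q\le nh$. Fix a small $\epsilon>0$. We write $a\preceq b$ for $a\le C_\epsilon n^{C\epsilon}b$, with $C$ not depending on $\epsilon$.

**Step 1. Scales.** Let $r_j=j\lceil\epsilon\log_\lambda n\rceil$ and $\nu_j=\lambda^{r_j}$, so that $\nu_{j+1}\preceq\nu_j$. Let $J\le\lceil1/\epsilon\rceil$ be the first index with $\nu_J\ge n$. Fix $\ell=(\lceil1/\epsilon\rceil+2)/\epsilon$. The prefactor in Lemma A.5 is then $\preceq1$. So is the cost of taking a maximum of $O(n^2)$ variables in $L_\ell$.

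Put $B_{i,j}=\mathcal N_n(i,r_j)$ for $j<J$, and $B_{i,J}=V_n$. Write $X_i^j=(W_i^j,Y_i^j)=X_i^{B_{i,j}}$, so that $X_i^J=X_i$. Each $u$ lies in at most $C\nu_j$ of the sets $B_{i,j}$. Lemma A.3 gives
$$\|X_i^j-X_i^{j-1}\|_q\le C\nu_{j-1}^{-\gamma}.$$
Define
$$t_j=\nu_j^{-\gamma}h^{-1/q},\qquad a_j=1\wedge(t_j/h).$$
For large $n$, $t_{j+1}\le t_j/2$.

In case (G), put $j_0=0$. In case (T), let $j_0$ be the first index with $t_{j_0}\le h$. Then
$$\nu_{j_0}\le\lambda n^\epsilon h^{-(q+1)/(q\gamma)}\le\lambda n^\epsilon Q/h.\tag{A.5}$$
In that case $D<5/4$, so $Q/h=h^{-D}\le n^{5/21}$. For small $\epsilon$, it follows that $j_0<J$ and that the girth exceeds $4r_{j_0}+1$. Every ball of radius $2r_{j_0}$ therefore induces a tree.

In both cases,
$$a_j^2\nu_jh\le Q\quad\text{for all }j,\qquad\nu_j(1\wedge t_j)\le Q+\nu_jh\quad\text{for }j\ge j_0.\tag{A.6}$$
The first inequality follows from $\nu_j=(t_jh^{1/q})^{-1/\gamma}$ and $(1\wedge x)^2\le x^{1/\gamma}$, which holds because $\gamma>1/2$. The second is immediate if $t_j\le h$. Otherwise we are in case (G), and
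$$\nu_j(1\wedge t_j)=h^{-1/(q\gamma)}t_j^{-1/\gamma}(1\wedge t_j)\le h^{-1/(q\gamma)}\max\{1,h^{1-1/\gamma}\}=Q.$$

**Step 2. Sizes of the Displacements.** In case (G), define $L_{i,0}=0$ and
$$L_{i,j}=\max_{1\le l\le j}|X_i^l-X_i^{l-1}|/t_{l-1}.$$

In case (T), we include further terms in this maximum. For $k\le j_0$ and $v\ne i$, remove from $B_{i,k}$ all nodes whose shortest path from $i$ contains $v$. Let $X_i^{k,v}$ be the coupled variable for the remaining set. At most $\lambda^b$ removed nodes lie $b$ steps beyond $v$, so Lemma A.3 gives
$$\|X_i^{k,v}-X_i^k\|_q\le C\rho^{d_n(i,v)}.$$
The difference is zero if $v\notin B_{i,k}$. Put $\gamma'=\beta-1/q>1$ and $t'(b)=\lambda^{-\gamma'b}h^{-1/q}$. We include in $L_{i,j}$ all the ratios
$$|X_i^{k,v}-X_i^k|/t'(d_n(i,v)),\qquad k\le j\wedge j_0,\quad v\ne i.$$
For each $k$ and $b$, the $q$th moments of the ratios with $d_n(i,v)=b$ sum to at most $C\lambda^b\rho^{qb}\lambda^{q\gamma'b}h=Ch$.

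In both cases, $L_{i,j}$ is nondecreasing in $j$, is a function of $(\xi_u)_{u\in B_{i,j}}$, and is bounded by a power of $n$. By Markov's inequality,
$$\mathbb P(L_{i,j}>\Lambda)\preceq h\Lambda^{-q}.\tag{A.7}$$

**Step 3. Counts on a Tree.** In case (T), we claim that for $k\le j_0$, $\Lambda\ge1$, and all $u,w$,
$$\Big\|\sum_{i\in\mathcal N_n(u,r_{j_0})}1\{L_{i,k}\le\Lambda,\ |W_i^k-w|\le3\Lambda h\}\Big\|_\ell\preceq\Lambda Q.\tag{A.8}$$
There are $O(\log n)$ shells, so it suffices to sum over the nodes at one distance $R\le r_{j_0}$ from $u$.

Root the tree $\mathcal N_n(u,2r_{j_0})$ at $u$. For $i$ in the shell, let $v_b(i)$ be its ancestor $b$ steps toward $u$, with $v_0(i)=i$. For $0\le b<R$, let $\tilde W_{i,b}$ be the first coordinate of $X_i^{k,v_{b+1}(i)}$. Put $\tilde W_{i,R}=W_i^k$. Then $\tilde W_{i,b}$ depends only on the $\xi_v$ in the subtree rooted at $v_b(i)$. The same holds for
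$$\tilde I_{i,b}=\prod_{b'=0}^b1\{|\tilde W_{i,b'}-w|\le3\Lambda h+\Lambda t'(b')\}.$$

These indicators decrease in $b$, and the event in (A.8) implies $\tilde I_{i,R}=1$. Distinct subtrees rooted at the same depth are disjoint. Hence each $\xi_v$ enters at most $2\lambda^b$ of the indicators $\tilde I_{i,b}$, and at most one when $b=0$.

The density bound gives $\mathbb E\tilde I_{i,b}\le C\Lambda\{h+1\wedge t'(b)\}$. By (A.5) and $1\wedge x\le x^{1/\gamma'}$,
$$\lambda^b\{h+1\wedge t'(b)\}\le\nu_{j_0}h+h^{-1/(q\beta-1)}\preceq Q.$$
Apply Lemma A.5 at the heights $b=r_l\wedge R$, $0\le l\le j_0$. Consecutive values of $\lambda^b$ differ by a factor $\preceq1$, and (A.8) follows.

**Step 4. Loads.** Let $g_{i,j}(w)=f_w(X_i^j)-f_w(X_i^{j-1})$. In both cases, we claim that for $1\le j\le J$ and $\Lambda\ge1$,
$$\Big\|\sum_{i:u\in B_{i,j}}1\{L_{i,j}\le\Lambda,\ g_{i,j}(w)\ne0\}\Big\|_\ell\preceq\Lambda(Q+\nu_{j-1}h).\tag{A.9}$$
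If $g_{i,j}(w)\ne0$, then $W_i^j$ or $W_i^{j-1}$ is within $h$ of $w$. For $j\le j_0$, the claim therefore follows from (A.8).

For $j>j_0$, define
$$I_{i,l}=1\{L_{i,j_0}\le\Lambda\}\prod_{l'=j_0}^l1\{|W_i^{l'}-w|\le h+2\Lambda t_{l'}\},\qquad j_0\le l<j.$$
On the event in (A.9), every $l<j$ satisfies
$$|W_i^l-w|\le h+\Lambda(t_l+\dots+t_{j-1})\le h+2\Lambda t_l.$$
Thus $I_{i,j-1}=1$ on that event.

The indicator $I_{i,l}$ depends only on $(\xi_v)_{v\in B_{i,l}}$, and its mean is at most $C\Lambda(h+1\wedge t_l)$. The loads at the initial index $j_0$ are at most 1 in case (G). In case (T), their $L_\ell$ norms are $\preceq\Lambda Q$ by (A.8), since $t_{j_0}\le h$. Lemma A.5 bounds the left side of (A.9), up to a factor $\preceq1$, by
$$\Lambda Q+\Lambda\sum_{l=j_0}^{j-1}\nu_{l+1}(h+1\wedge t_l).$$
The second inequality in (A.6) now gives (A.9).

**Step 5. Summation.** Restrict $w$ to the grid, and write
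$$f_w(X_i)=f_w(X_i^0)+\sum_{j=1}^Jg_{i,j}(w).$$
The variables $f_w(X_i^0)$ have loads at most 1 and are nonzero with probability $O(h)$. By Lemma A.4, applied to positive and negative parts, their contribution to $\mathbb E\Delta(f)$ is $\preceq\sqrt{nh}$.

Fix $j\ge1$. Split $g_{i,j}$ according to the events $E_i(1)=\{L_{i,j}\le1\}$ and $E_i(\Lambda)=\{\Lambda/2<L_{i,j}\le\Lambda\}$, $\Lambda=2,4,\dots$. Only $O(\log n)$ values of $\Lambda$ occur. Put
$$\tilde g_i(w)=g_{i,j}(w)1_{E_i(\Lambda)},\qquad\bar\mu=nh\Lambda^{-q},\qquad\bar M=\Lambda(Q+\nu_{j-1}h).$$
Then $|\tilde g_i(w)|\le2\Lambda a_{j-1}$. Also $\sum_i\mathbb P(\tilde g_i(w)\ne0)\preceq\bar\mu$, by the density bound if $\Lambda=1$ and by (A.7) otherwise. We show that
$$\mathbb E\max_w\Big|\sum_i\{\tilde g_i(w)-\mathbb E\tilde g_i(w)\}\Big|\preceq\Lambda a_{j-1}\sqrt{\bar M\bar\mu}.\tag{A.10}$$

If $\bar M\le2\bar\mu$, apply Lemma A.4 and (A.9) to the positive and negative parts of $\tilde g_i(w)/(2\Lambda a_{j-1})$. This covers $\Lambda=1$, since $Q\le nh$ and $\nu_{j-1}<n$.

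If $\bar M>2\bar\mu$, then $\Lambda\ge2$. The events $E_i(\Lambda)$ do not involve $w$. By (A.7), the left side of (A.10) is at most
$$4\Lambda a_{j-1}\sum_i\mathbb P(E_i(\Lambda))\preceq\Lambda a_{j-1}\bar\mu\le\Lambda a_{j-1}\sqrt{\bar M\bar\mu}.$$

By the first inequality in (A.6), the square of the right side of (A.10) is at most $2\Lambda^{3-q}nhQ\le2nhQ$. Summing over $j$ and $\Lambda$ gives $\mathbb E\Delta(f)\preceq\sqrt{nhQ}$. Since $\epsilon$ is arbitrarily small, the proposition follows. ∎

### A.4 Proofs of Theorems 3.1–3.3

*Proof of Theorem 3.1.* Put $h=\{(\log n)^{d+1}/n\}^{1/(2s+1)}$.

For the lower bound, use Design I with $\pi=\sqrt h$, $r=\lfloor c_1\log n\rfloor$ and $N=\lceil c_V(1+r)^d\rceil$. Condition (A.1) holds for small $c_1$. With $\theta=c_0h^s$, the bound (A.2) is at most $Cc_0^2\log n$, while $\log(2M)\asymp\log n$. For small $c_0$, Lemma A.1 gives $\mathcal R_n\ge ch^s$.

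For the upper bound, Lemma A.3 supplies $r\le C\log n$ such that $\|X_i-X_i^{\mathcal N_n(i,r)}\|_q\le n^{-2}$. Substituting these localized variables changes $\Delta(f)$ by $O(1)$ in expectation.

Greedily color the nodes with $k\le C(\log n)^d$ colors, so that nodes of one color are more than $2r$ apart. Within a color class, the localized variables are independent. For a class of size $n_c$, Bernstein's inequality bounds the centered sum by $C(\sqrt{n_ch\log n}+\log n)$. With probability $1-o(1)$, this holds for all classes and grid points. By Cauchy–Schwarz, with probability $1-o(1)$,
$$\Delta(f)\le C\big(\sqrt{knh\log n}+k\log n\big)\le Cnh\cdot h^s.$$
Lemma A.2 completes the proof. ∎

*Proof of Theorem 3.2.* In Proposition A.6, $\sqrt{nhQ}=nh\cdot h^s$. Part (i) follows from case (G), Markov's inequality and Lemma A.2.

For part (ii), put $h=n^{-1/(2s+D_-)}$, $\theta=c_0h^s$ and $N=\lceil c_V\lambda^r\rceil$, where $r$ is chosen as follows for a small $c_1\le1$.

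- If $D_-=(q+1)/(q\gamma)$, use Design II with the largest $r$ such that $\lambda^r\le c_1h^{-D_-}$. The first bound in (A.3) is then at most $\rho^r$. This case includes $\beta\le3/2$.
- Otherwise, use Design I with $\pi=h$ and the largest $r$ such that $\lambda^r\le c_1h^{-1/(q\beta-1)}$. Then (A.1) holds.

In either case $\lambda^r\le h^{-D_-}\le n^\kappa$, so the sets $B_i$ exist. The divergence is at most $Cnh^{D_-}\theta^2=Cc_0^2$. Apply Lemma A.1 with $M=1$ and small $c_0$. ∎

*Proof of Theorem 3.3.* Theorem 3.2(ii) applies to Example 2 with $\kappa=1$. It applies to Example 3 because $D_-<5/2$ and $s\ge2$ give $D_-/(2s+D_-)<1/2$. Theorem 3.2 thus settles the case $\beta\le3/2$.

Let $\beta>3/2$. The remaining upper bound, in part (ii), follows from case (T) of Proposition A.6 and Lemma A.2.

For the remaining lower bound, in part (i), use Design III with $h=n^{-1/(2s+D_+)}$ and $\theta=c_0h^s/\log n$. Take the largest $r$ with $\lambda^{\gamma r}\le c_1h^{-1/q}(\log n)^{-2}$. For small $c_1$, the first bound in (A.4) is at most $\rho^r$. Since $D_+=1+1/(q\gamma)$ and $\gamma>1$, the divergence is $O((\log n)^{2/\gamma-2})=o(1)$. Lemma A.1 gives $\mathcal R_n\ge ch^s/\log n$. ∎

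## B Proofs of the Lemmas Introduced in Appendix A

### B.1 Proof of Lemma A.1

Suppose that $\mathcal R_n<a/2$. For some estimator, the disjoint events $E_k=\{|\hat\tau-\tau_k|_\infty<a/2\}$ then satisfy $P_k(E_k)\ge3/4$. Hence $P_0(E_k)\le1/(4M)$ for some $k\ge1$. Data processing gives
$$\mathrm{KL}(P_k,P_0)\ge\tfrac34\log(4M)-\log2\ge\tfrac12\log(2M),$$
a contradiction. ∎

### B.2 Proof of Lemma A.2

Let $z_i=(W_i-w)/h$ and $U(z)=(1,z,\dots,z^{s_0})^\top$. Define
$$\hat A=\frac1{nh}\sum_i(1-|z_i|)_+U(z_i)U(z_i)^\top,\qquad\hat b=\frac1{nh}\sum_i(1-|z_i|)_+U(z_i)Y_i.$$
Let $\hat\tau(w)$ be the first entry of $\hat A^{-1}\hat b$, or zero if $\hat A$ is singular. Each entry of the summands is a constant multiple of an $h$-window family.

By the density bounds, the eigenvalues of $A=\mathbb E\hat A$ are bounded above and away from zero, uniformly in $w$. The vector $b=\mathbb E\hat b$ is bounded. Taylor's theorem gives $b=A\vartheta+O(h^s)$, where $\vartheta=(h^l\tau^{(l)}(w)/l!)_{0\le l\le s_0}$. For $\delta\le c$, we also have $|\hat A^{-1}\hat b-A^{-1}b|\le C\delta$. These two bounds prove the lemma. ∎

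### B.3 Proof of Lemma A.3

Given their common inputs, $X_i^B$ and $X_i^{B'}$ are independent and identically distributed. Their $L_q$ distance is therefore at most
$$2\big\|X_i-\mathbb E[X_i\mid\varepsilon_u,\ u\notin B'\setminus B]\big\|_q.$$
Reveal the shocks in $B'\setminus B$ one at a time. By conditional Jensen, the martingale difference at $u$ has $L_q$ norm at most $\|X_i-X_i^{*(u)}\|_q$. The Burkholder and Minkowski inequalities, applied to each coordinate, give the result. ∎

### B.4 Proof of Lemma A.4

Let $\mathcal F_u=\sigma(\xi_1,\dots,\xi_u)$ and $M_{i,u}=\mathbb E[g_i\mid\mathcal F_u]+1/n$. Define
$$v_u=\sum_{i\in A}\frac{(M_{i,u}-M_{i,u-1})^2}{M_{i,u}+M_{i,u-1}},\qquad\Gamma_u=\sum_{t=1}^uv_t.$$

**Step 1. The Square Function.** By independence, $M_{i,u}=M_{i,u-1}$ unless $u\in B_i$. Let $S^*=\max_uS_u$. Cauchy–Schwarz gives
$$\big(\mathbb E[S\mid\mathcal F_u]-\mathbb E[S\mid\mathcal F_{u-1}]\big)^2\le v_u\sum_{i:u\in B_i}(M_{i,u}+M_{i,u-1})\le2v_u\max_t\mathbb E[1+S^*\mid\mathcal F_t].$$
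The Burkholder, Hölder and Doob inequalities yield
$$\|S-\mathbb ES\|_\ell^2\le C_\ell(1+\|S^*\|_\ell)\|\Gamma_n\|_\ell.\tag{B.1}$$

**Step 2. An Entropy Bound.** On $[1/n,1+1/n]$, the function $\varphi(x)=x\log(nx)$ satisfies $0\le\varphi(x)\le x\log(1+n)$. Since $\varphi''(x)=1/x$,
$$\varphi(y)-\varphi(x)-\varphi'(x)(y-x)\ge\frac{(y-x)^2}{2(x+y)}.$$
Apply this along each martingale $M_{i,t}$. The linear terms have conditional mean zero, so
$$\mathbb E[\Gamma_n-\Gamma_u\mid\mathcal F_u]\le2\log(1+n)\,\mathbb E[1+S\mid\mathcal F_u].$$
Put $\bar S=\max_t\mathbb E[1+S\mid\mathcal F_t]$. The variable $v_u$ is $\mathcal F_u$-measurable and at most $2\bar S$. Therefore
$$\mathbb E[\Gamma_n-\Gamma_{u-1}\mid\mathcal F_u]\le C(\log n)\,\mathbb E[\bar S\mid\mathcal F_u].$$

**Step 3. Moments.** We use the argument of Garsia (1973). By convexity and summation by parts,
$$\Gamma_n^\ell\le\ell\sum_tv_t\Gamma_t^{\ell-1}=\ell\sum_u(\Gamma_u^{\ell-1}-\Gamma_{u-1}^{\ell-1})(\Gamma_n-\Gamma_{u-1}).$$
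Taking expectations and using Step 2 gives $\mathbb E\Gamma_n^\ell\le C\ell(\log n)\mathbb E[\bar S\,\Gamma_n^{\ell-1}]$. By the Hölder and Doob inequalities,
$$\|\Gamma_n\|_\ell\le C_\ell(\log n)(1+\|S\|_\ell).$$

With $x=\|S-\mathbb ES\|_\ell$, inequality (B.1) now gives $x^2\le m(1+\mathbb ES+x)$, where we may take $m\ge1$. Hence
$$x\le m+\sqrt{m(1+\mathbb ES)}\le2m+\sqrt{m\,\mathbb ES}.\qquad∎$$

### B.5 Proof of Lemma A.5

Apply Lemma A.4 to $S=\sum_{i\in A}I_{i,J}$. Since $\|\max_uS_u\|_\ell\le n^{1/\ell}\max_u\|S_u\|_\ell$,
$$\|S\|_\ell\le2|A|\mu_J+C_\ell n^{1/\ell}(\log n)\big(1+\max_u\|S_u\|_\ell\big).$$
For $J=0$, the last maximum is at most $M_0$. For $J\ge1$, we have $S_u\le\sum_{i\in A_u}I_{i,J-1}$, where $A_u=\{i\in A:u\in B_{i,J}\}$ has at most $k_J$ elements. The hypotheses hold for this subfamily, and induction on $J$ proves the lemma. ∎

## C Proofs of the Theorems in Section 4

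### C.1 Proof of Theorem 4.1

Use Design I with $\pi=\sqrt h$, $r=\lfloor c_1\log n\rfloor$ and $N\asymp(\log n)^d$, where $c_1$ is small enough for (A.1). Make two changes:

- Replace $[0,\pi]$ by an interval $I\subset[0,1]$ of length $\pi$ containing $w_1$, and draw $U_u'$ uniformly from its complement.
- Give each node $u$ a fair sign $\sigma_u$. Set $Y_i=\sigma_u$ if $i$ follows $u$, and $Y_i=0$ if $i$ follows no node.

The resulting law belongs to $\mathcal P_n$ and has $\tau=0$.

Let $T=\sum_iK_{i1}Y_i$. Since $|Y_i-\hat\tau_1|\le2$, coverage at $w_1$ requires
$$T^2\le4\hat c^2C_V(1+b_n)^d\sum_iK_{i1}^2=o_P(nhN).\tag{C.1}$$
Here we used $\mathbb E\sum_iK_{i1}^2=O(nh)$.

Let $n_u\le CN$ be the number of followers of $u$. Then $T=\sum_uc_u\sigma_u$, where $c_u=n_uK((U_u-w_1)/h)$.

The interval $I'=I\cap[w_1-h,w_1+h]$ has length between $h$ and $2h$. The number of $i$ with $W_i\in I'$ has mean at least $nh$. Its variance is $O(nhN)$, because nodes more than $2r$ apart are independent. This number therefore exceeds $nh/2$ with probability tending to one.

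These nodes follow only $O_P(nh/N)$ distinct nodes, since $\mathbb P(F_u=1,U_u\in I')\le4h/N$. By Cauchy–Schwarz, $\sum_uc_u^2/(nhN)$ is bounded away from zero in probability.

As $\max_uc_u\le CN=o(\sqrt{nhN})$, the Berry–Esseen theorem applies conditionally on everything except the signs. It shows that $T/(\sum_uc_u^2)^{1/2}$ is asymptotically standard normal. The probability of (C.1) thus tends to zero. ∎

### C.2 Proof of Theorem 4.2

Use Design II with $B_i=V_n$, so that all $G_i$ equal one standard normal variable $G$. Replace $\zeta_i$ by $\theta(1\wedge G_+)$, where $\theta=c_0h^s$ and $h^{s+1+1/q}=n^{-\gamma}$. Call the resulting law $P_1$.

For $u\ne i$ and small $c_0$, the argument for (A.3) gives
$$\|X_i-X_i^{*(u)}\|_q\le C\theta h^{1+1/q}n^{-1/2}\le n^{-\beta}\le\rho^{d_n(i,u)}.$$
The last step uses that the diameter is at most $\log_\lambda n$. Hence $P_1\in\mathcal P_n$, with regression function $\tau_1=\theta\,\mathbb E(1\wedge G_+)\,\phi(\cdot/h)$.

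Conditionally on $G\le0$, the data have law $P_{\rm ind}$. Thus $P_1\ge\frac12P_{\rm ind}$ as measures, and under $P_{\rm ind}$ the band misses $\tau_1$ with probability at most $2\alpha$. It misses the zero function with probability at most $\alpha$. With probability at least $1-3\alpha$ it contains both, and its maximal width is then at least $|\tau_1|_\infty\ge ch^s$. ∎
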